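# Exact Safety with a Minimum Interevent Time: A Lag Criterion for Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe controller has an event-triggered implementation with a minimum interevent time (MIET) if it points strictly into the safe set. Safety filters instead let the state slide along the boundary, and the known remedies enlarge the set or alter the controller. This paper asks when the choice of sampling instants alone gives exact safety with a MIET. The answer depends on the sign of one scalar function, the *lag*. Suppose the safe set is compact, and the controller is smooth and meets the barrier inequality with equality near the sliding trajectories. If a min-max of the lag over these trajectories is nonzero, a MIET proportional to the initial clearance exists exactly when it is positive. For any smooth safe controller with a hyperbolic attracting cycle on the boundary, a positive maximal lag yields an explicit safe trigger with a MIET. A negative maximal lag forces exponentially many events on every safe implementation with short holds. We extend this dichotomy to stable equilibria with a simple slowest mode and, under the equality and a rank condition, to transitive attractors. For some systems, including linear ones, event triggering is exactly safe although every sufficiently small sampling period is unsafe.

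## I. Introduction

Event-triggered control saves actuation and communication by updating the input only when an objective requires it [2], [3]. A trigger can run on hardware only if its interevent times have a positive lower bound [4]. For stabilization, such a bound follows from robustness of the continuous-time design under Lipschitz assumptions [2]. For safety specified by a barrier function [5], the situation is less clear.

Taylor, Ong, Cortés, and Ames [1] showed that the natural safety trigger may have no MIET, because the state can keep moving along the boundary of the safe set. They obtained a MIET from the *strong ISSf barrier property*, which makes the closed loop point strictly inward. Without that property, they enlarge the safe set by a margin $b$. Later work tightens the barrier constraint [6], adds a robustifying term to the controller [7], accepts practical safety [8], or optimizes the input together with its hold time [9].

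These results give sufficient conditions. They do not say whether enlargement or redesign is ever *necessary*, since the failure of one trigger does not exclude another. The question matters because a safety filter never has the strong property where it is active on the boundary, and such filters can create attractors there [10]. Estimates in terms of the norm of the measurement error cannot answer it. They treat every error as harmful, whereas holding an outdated input sometimes moves the state away from danger.

The main contribution of this paper is a test that retains this sign. The test is necessary and sufficient outside the case where the relevant lag is zero, in the following settings.

- Theorem 1 treats arbitrary boundary dynamics and characterizes MIETs proportional to the initial clearance. Its necessity part assumes that the barrier inequality holds with equality near the sliding trajectories.
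- Theorem 2 treats hyperbolic attracting cycles and, under that equality, attractors in which every trajectory is dense. It separates three regimes: periodic sampling suffices, event triggering is needed, or no trigger with short holds has a MIET. In the last regime, under the equality, it gives the least growth exponent of the event count and the asymptotically exact trade-off between $b$ and the MIET.
- Theorem 3 treats transitive attractors under a rank condition, and Theorem 4 treats stable boundary equilibria with a simple slowest mode.

We know of no earlier criterion of this kind that covers all triggers. Several ingredients are borrowed. The second-order effect of a hold is the basis of sampled-data redesign [11]. Spending an accumulated surplus to postpone events appears in [12]. Real and complex modes are known to produce different interevent times in planar linear stabilization [13]. Theorem 3 adapts Krener's accessibility argument [14] and is in the spirit of chaos control [15].

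## II. Event-Triggered Implementations

In this section we describe sample-and-hold implementations of a given controller and compare them with the continuous-time loop.

Consider the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ n\ge2,$$
with $f$ smooth ($C^\infty$), and a locally Lipschitz controller $k$. The *nominal* closed loop is $F(x)=f(x,k(x))$, with flow $\varphi_t$. Let $S_t(x)$ be the state reached from $x$ by holding the input $k(x)$ for time $t$.

**Definition 1** (*Schedule & MIET*). A *schedule* is a sequence of event times $0=t_0<t_1<\cdots$ that tends to infinity, or a finite sequence followed by an infinite hold. Its trajectory is
$$x(t)=S_{t-t_i}(x_i),\qquad x_i=x(t_i),\quad t\in[t_i,t_{i+1}].$$
Its *holds* are $\tau_i=t_{i+1}-t_i$, and it has a *MIET* if $\inf_i\tau_i>0$. The number of events up to time $t$ is $N(t)$.

Every non-Zeno trigger produces a schedule, whether it is static, dynamic, self-triggered, or planned with the full model. Impossibility results for schedules therefore apply to all triggers.

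*Notation:* $L_XH$ is the derivative of $H$ along the vector field $X$. The letter $A$ denotes a positive constant that may change from line to line. An *attractor* is a compact, invariant, asymptotically stable set of $F$. It is *minimal* if each of its trajectories is dense in it, as for a periodic orbit or a quasi-periodic torus.

**Lemma 1** (*Effect of One Hold*). *On compact sets, $\|S_t(x)-\varphi_t(x)\|\le At^2$ for small $t\geq0$. On compact subsets of an open set where $k$ is smooth, every smooth function $H$ satisfies*
$$H(S_t(x))=H(\varphi_t(x))+\tfrac12t^2L_DH(x)+O(t^3),\tag{1}$$
*where*
$$D(x)=-\frac{\partial f}{\partial u}(x,k(x))\,\frac{\partial k}{\partial x}(x)\,F(x).$$

*Proof.* The two inputs differ by $O(t)$, so Grönwall's inequality gives the first bound. The two curves have equal positions and velocities at $t=0$, and their accelerations differ by $D(x)$. Taylor's theorem gives (1). ∎

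**Lemma 2** (*Tracking*).

1. *Suppose the nominal trajectories from a compact set exist on $[0,R]$. Schedules from that set with holds at most $T$ follow them on $[0,R]$ within $O(T)$.*
2. *Let $\Lambda$ be an attractor, $K$ a compact subset of its basin, and $\mathcal N$ a neighborhood of $\Lambda$. There are $\bar T,\bar t>0$ and a neighborhood $\mathcal N'$ of $\Lambda$ with the following properties for schedules with holds at most $\bar T$. From $K$, they remain in a fixed compact set and lie in $\mathcal N$ for $t\ge\bar t$. From $\mathcal N'$, they never leave $\mathcal N$. In either case, $x(t)\to\Lambda$ if $\tau_i\to0$.*

*Proof.* The one-step errors $A\tau_i^2$ are propagated by a Lipschitz flow and sum to $O(T)$. This proves the first claim.

For the second, we may take $\mathcal N$ compact and inside the basin. Choose a compact neighborhood $\mathcal N'$ of $\Lambda$ whose nominal trajectories stay in a compact subset of $\operatorname{Int}\mathcal N$. Choose $R$ such that $\varphi_t(K\cup\mathcal N')\subset\operatorname{Int}\mathcal N'$ for $t\in[R,R+1]$. For small $\bar T$, an event in $K\cup\mathcal N'$ is followed by an event in $\mathcal N'$ between $R$ and $R+1$ time units later. If the first event is in $\mathcal N'$, the connecting arc stays in $\mathcal N$. Induction gives the assertions about $K$ and $\mathcal N'$. Applying them to tails of the schedule and to smaller neighborhoods gives convergence. ∎

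The lemma also applies to finite sequences of short holds, since these extend to schedules.

## III. Barrier Functions and Sliding

In this section we state the safety requirement and identify the controllers that the strong property leaves out.

Let $\mathcal C=\{h\ge0\}$, where $h$ is smooth and $\nabla h\ne0$ on $\partial\mathcal C=\{h=0\}$. We call $h(x)$ the *clearance*. Throughout, the nominal loop is safe: $L_Fh\ge0$ on $\partial\mathcal C$. The function $L_Fh$ is locally Lipschitz, and $h$ is locally comparable to the distance from $\partial\mathcal C$. Hence each compact subset of $\mathcal C$ has a constant $\beta\geq0$ with
$$L_Fh\ge-\beta h.\tag{2}$$
In particular, both $\mathcal C$ and its interior are forward invariant under $F$.

**Definition 2** (*Exact Implementability*). A schedule is *safe* if its trajectory exists and lies in $\mathcal C$ for all $t\ge0$. A state $x_0$ is *implementable* if, for every $\bar T>0$, some safe schedule from $x_0$ has a MIET and holds at most $\bar T$.

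The bound $\bar T$ asks the sampled loop to imitate the nominal one. Without it, a long hold might carry the state to an unrelated attractor.

The strong ISSf barrier property of [1] implies $L_Fh\ge d>0$ on $\partial\mathcal C$, so no nominal trajectory remains on the boundary. A safety filter behaves differently. For a control-affine system, it returns the input closest to a smooth desired input subject to $\dot h\ge-\alpha(h)$. Take $\alpha$ smooth with $\alpha(0)=0$ and $\alpha'(0)>0$. Where the desired input violates the constraint and the input affects $\dot h$, the filter is smooth and satisfies $L_Fh=-\alpha(h)$. This is an instance of the following notion.

**Definition 3** (*Tight Controller*). The controller is *tight* near a compact set $\Sigma\subset\partial\mathcal C$ if it is smooth near $\Sigma$ and $L_Fh=-\lambda h$ there, for a smooth function $\lambda$ that equals a constant $\lambda_0>0$ on $\Sigma$.

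## IV. Towards Exact Safety: from Margins to Lag

We first separate the failure of a trigger from the failure of all triggers. The counterexample of [1] is of the former kind. There $h=1-\|x\|^2$, and a hold of length $t$ gives $\|S_t(x)\|^2=e^{h(x)t}(1-h(x))$. Since $e^h(1-h)\le1$, every sampling period up to $1$ is safe. A true obstruction already occurs for linear systems.

### A. Counterexample

Write the state as $(p,y)$ and consider
$$\dot p=-p,\qquad \dot y=p+u,\qquad h=y,\qquad k=-p-2y.\tag{3}$$
The closed loop is exponentially stable. With measurement error $e$, it satisfies the ISSf inequality $\dot h\ge-2h-\sqrt5\|e\|$.

**Lemma 3** (*No Trigger Has a MIET*). *Let $y(0)\geq0$ in (3). If $p(0)>0$, no safe schedule has a MIET. If $p(0)<0$, every schedule with holds at most $1/2$ is safe.*

*Proof.* A hold of length $\tau$ sends $(p,y)$ to
$$\big(e^{-\tau}p,\ (1-2\tau)y-(\tau-1+e^{-\tau})p\big).$$
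This proves the second claim. For $p>0$, an infinite hold is unsafe, and along a safe schedule the ratio $\zeta=y/p\ge0$ satisfies
$$\zeta_{i+1}=e^{\tau_i}(1-2\tau_i)\zeta_i-\big(e^{\tau_i}(\tau_i-1)+1\big)\le\zeta_i-\tfrac12\tau_i^2 .$$
Thus $\sum_i\tau_i^2\le2\zeta_0$. ∎

The ISSf inequality is the same on both sides of $p=0$, so it cannot detect the difference. The following function does.

### B. The Lag

**Definition 4** (*Lag*). Where $k$ is smooth, the *lag* is
$$\ell=L_Dh=-\frac{\partial h}{\partial x}\,\frac{\partial f}{\partial u}\,\frac{\partial k}{\partial x}\,F.$$

By (1), a short hold changes the clearance by about $\ell\tau^2/2$ relative to the nominal loop. The sign of $\ell$ on $\partial\mathcal C$ is unchanged if $h$ is multiplied by a positive function. In (3), $\ell=-p$ on the boundary.

All our lower bounds on the number of events come from one estimate.

**Lemma 4** (*Cost of Negative Lag*). *Let $\Gamma\subset\mathcal C$ be compact, with $k$ and $H$ smooth near $\Gamma$. Suppose $H=0$ and $L_DH<0$ on $\Gamma$. Suppose also that $H\ge0$ and $L_FH\le-\gamma H$ on $\mathcal C$ near $\Gamma$, with $\gamma>0$. There are $c>0$ and a neighborhood $\mathcal N$ of $\Gamma$ such that every safe hold from $x\in\mathcal N$ satisfies*
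$$0\le H(S_\tau(x))\le e^{-\gamma\tau}H(x)-c\tau^2.\tag{4}$$
*If a safe schedule has all its events up to time $t+1$ in $\mathcal N$, then at least $c\,e^{\gamma t}/H(x_0)$ of its holds meet $[t,t+1]$.*

*Proof.* By (1), the upper bound in (4) holds near $\Gamma$ for $\tau\le T_1$, for some $T_1>0$. Choose $\mathcal N$ so that $H<cT_1^2$ on it. A hold that reached length $T_1$ would then give $H<0$, so it would be unsafe. This proves (4).

Multiplying (4) by $e^{\gamma t_{i+1}}$ and summing gives
$$c\sum_i e^{\gamma t_{i+1}}\tau_i^2\le H(x_0),$$
where the sum is over holds starting by time $t+1$. If $j$ holds meet $[t,t+1]$, their lengths sum to at least $1$. By the Cauchy–Schwarz inequality their squares sum to at least $1/j$. Each ends no earlier than $t$, so $c\,e^{\gamma t}/j\le H(x_0)$. ∎

## V. Exact Event-Triggered Safety

In this section we show that the lag determines whether a MIET is attainable. We begin with arbitrary boundary dynamics and then sharpen the result on attractors.

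### A. A Trigger Law and a General Criterion

Given a region $P$ of positive lag and constants $T,\sigma>0$, consider
$$t_{i+1}=t_i+\begin{cases}T,&x_i\in P,\\ \min\{T,\sigma h(x_i)\},&x_i\notin P.\end{cases}\tag{5}$$
Outside $P$, this is a self-triggered counterpart of the law shown in [1] to lack a MIET. Inside $P$, it holds the input for the full time $T$, however close the boundary is.

**Theorem 1** (*Lag Criterion*). *Let either $\Lambda=K=\mathcal C$ be compact, or let $\Lambda\subset\mathcal C$ be an attractor and $K$ a compact subset of its basin. Let $\Sigma$ consist of the points whose complete nominal trajectory lies in $\Lambda\cap\partial\mathcal C$. Assume $k$ is smooth near $\Sigma$, and set*
$$\ell^*=\inf_{p\in\Sigma}\ \sup_{t\in\mathbb R}\ \ell(\varphi_t(p)),\qquad \inf\emptyset=+\infty.$$

1. *Suppose $\ell^*>0$. Fix $\sigma>0$ and $\ell_0\in(0,\ell^*)$, and let $P$ be the part of a small open neighborhood of $\Sigma$ where $\ell>\ell_0$. For every sufficiently small $T$, there are $c,\tau_\infty>0$ such that (5) is safe from every $x_0\in K\cap\operatorname{Int}\mathcal C$, with*
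$$\tau_i\ge c\,h(x_0)\ \text{ for all } i,\qquad \tau_i\ge\tau_\infty\ \text{ for all large } i.$$
2. *Suppose $\ell^*<0$ and $k$ is tight near $\Sigma$. There is $p\in\Sigma$ such that the supremum of the MIETs of all safe schedules from $x_0$ is $o(h(x_0))$ as $x_0\to p$ in $\operatorname{Int}\mathcal C$.*

The strong property corresponds to $\Sigma=\emptyset$. The first part instead permits sliding forever, and permits negative lag along most of each sliding trajectory. Some dependence on $x_0$ is then unavoidable: by (1), there is no safe hold from a point of $\Sigma$ with $\ell<0$.

*Proof.* 1) We first show that the trigger repeatedly restores the clearance, and then bound what is lost in between.

Every nominal trajectory from $\Lambda$ meets $P\cup\operatorname{Int}\mathcal C$. Indeed, if it stays in $\partial\mathcal C$, its $\omega$-limit set is an invariant subset of $\Sigma$. That set meets the open set $P$, so the trajectory does too.

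By compactness, there are $R,\eta>0$ and a neighborhood $\mathcal N$ of $\Lambda$ with the following property. Every nominal trajectory from $\mathcal N$ reaches, within time $R$, the center of an $\eta$-ball contained in $P\cup\{h>\eta\}$. By Lemma 2, for small $T\leq1$, each event in $\mathcal N$ is followed within time $R+1$ by an event in $P\cup\{h>\eta\}$.

In the attractor case, Lemma 2 also confines the trajectory to a compact set, and to $\mathcal N$ after a time $\bar t$. When $\Lambda=\mathcal C$, the same holds with $\bar t=0$ as long as the trajectory is safe. We take all constants on this compact set.

For $x\in P\cap\mathcal C$ and $t\le T$, equations (1) and (2) give, for small $T$,
$$h(S_t(x))\ge e^{-\beta t}h(x)+\tfrac14\ell_0t^2.\tag{6}$$
For $x\in\mathcal C$ and $t\le\min\{T,\sigma h(x)\}$, Lemma 1 gives
$$h(S_t(x))\ge(e^{-\beta t}-A\sigma t)h(x)\ge e^{-\beta't}h(x),\tag{7}$$
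where $\beta'=2(\beta+A\sigma)$ and $\beta'T\le1$. By induction,
$$h(x(t))\ge e^{-\beta'(t-t_i)}h(x_i)\qquad\text{for }t\ge t_i.$$
The trajectory is therefore safe, and its events do not accumulate in finite time.

By (6), each event in $\mathcal N$ is followed within time $R+2$ by an event with clearance at least $\eta_1=\min\{\eta,\ell_0T^2/4\}$. Hence $h(x(t))\ge\eta_1e^{-\beta'(R+3)}$ for $t\ge\bar t+R+3$. At earlier times, $h(x(t))\ge e^{-\beta'(\bar t+R+3)}h(x_0)$. Substituting in (5), and using that $h$ is bounded on $K$, proves both bounds.

2) Choose $p\in\Sigma$ with $\sup_t\ell(\varphi_t(p))<0$, and let $\Gamma$ be the closure of its trajectory. Lemma 4 applies with $H=h$ and $\gamma=\lambda_0/2$.

Fix $R>0$ and consider any safe schedule from $x_0$. While its events lie in $\mathcal N$, inequality (4) shows that $h(x_i)$ decreases and $\tau_i\le\sqrt{h(x_0)/c}$. For $x_0$ close enough to $p$, Lemma 2 and induction keep the events in $\mathcal N$ up to time $R+1$. Thus at least $c\,e^{\gamma R}/h(x_0)$ holds meet $[R,R+1]$, and all but at most two lie inside it. It follows that
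$$\limsup_{x_0\to p}\frac{\text{best MIET from }x_0}{h(x_0)}\le\frac{e^{-\gamma R}}{c}.$$
Since $R$ is arbitrary, the limit is zero. ∎

### B. Attractors on the Boundary

When the nominal trajectory converges to an attractor $\Lambda\subset\partial\mathcal C$, negative lag rules out a MIET altogether. We use the following description of the approach to the boundary.

**Assumption 1.** Near $\Lambda$, the controller is smooth and
$$L_Fh=-\lambda h+q,\qquad 0\le q\le V,\qquad L_FV\le-\nu V,$$
with $\lambda,q,V$ smooth and $\nu>0$. On $\Lambda$, we have $\lambda=\lambda_0>0$ constant and $V=L_DV=0$.

A tight controller satisfies this with $q=V=0$. For hyperbolic cycles, smoothness is enough.

**Lemma 5** (*Hyperbolic Cycles*). *Let $\Lambda\subset\partial\mathcal C$ be a hyperbolic attracting periodic orbit near which $k$ is smooth. Then Assumption 1 holds after multiplying $h$ by a positive smooth function.*

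*Proof.* Let $\pi$ be a smooth local projection onto $\partial\mathcal C$, and put $q=(L_Fh)\circ\pi\ge0$. Since $L_Fh-q$ vanishes on $\partial\mathcal C$,
$$L_Fh=ah+q\tag{8}$$
for a smooth function $a$. The nonnegative function $q$ vanishes on $\Lambda$. Hence $dq=0$ there and $q\le A\operatorname{dist}(\cdot,\Lambda)^2$.

Differentiating (8) shows that $dh$ is a left eigenvector of the monodromy matrix, with eigenvalue $\exp\oint a\,dt$. It annihilates $F$, so this is not the simple multiplier $1$. The mean of $a$ over the orbit is therefore some $-\lambda_0<0$. Solve $L_F\psi=-\lambda_0-a$ on $\Lambda$, extend $\psi$ smoothly, and replace $h$ by $e^\psi h$. This makes $a=-\lambda_0$ on $\Lambda$ and multiplies $q$ by $e^\psi$.

Finally, the orbit has a smooth Lyapunov function comparable to the squared distance, with derivative at most a negative multiple of itself [16]. A large multiple of it serves as $V$. ∎

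Periodic sampling responds to a weighted average of past lag:
$$z(p)=\frac12\int_0^\infty e^{-\lambda_0s}\,\ell(\varphi_{-s}(p))\,ds,\qquad p\in\Lambda.$$
This function is continuous and satisfies $L_Fz+\lambda_0z=\ell/2$ along $\Lambda$.

**Theorem 2** (*Three Regimes*). *Let $\Lambda\subset\partial\mathcal C$ be an attractor satisfying Assumption 1, and let $x_0\in\operatorname{Int}\mathcal C$ lie in its basin. Extrema below are over $\Lambda$.*

1. *If $\min z>0$, every sufficiently small sampling period is safe. If $\Lambda$ is minimal and $\min z<0$, no sufficiently small period is safe.*
2. *If $\Lambda$ is minimal and $\max\ell>0$, the trigger (5) is safe and has a MIET for every sufficiently small $T$.*
3. *If $\max\ell<0$, there are $\gamma,\bar T>0$ such that every safe schedule with holds at most $\bar T$ has $N(t)\ge e^{\gamma t}$ for all large $t$. The bound on holds can be dropped if $x_0$ is close to $\Lambda$. If $k$ is tight near $\Lambda$, the least value of $\liminf_{t\to\infty}t^{-1}\log N(t)$ over these schedules is $\lambda_0$.*
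4. *Suppose $\max\ell<0$, $\Lambda$ is minimal, and $k$ is tight near $\Lambda$. Fix a sufficiently small $\bar T$. Let $\tau_b$ be the supremum of the MIETs of schedules with holds at most $\bar T$ that maintain $h\ge-b$. Then*
$$\lim_{b\downarrow0}\frac{\tau_b}{b}=\frac1{\max|z|}.$$

On a minimal attractor, periodic sampling needs the averaged lag to be nonnegative everywhere, while event triggering succeeds once the lag is positive at a single point. Parts 3 and 4 identify when the enlargement used in [1] is necessary. They also show that a MIET linear in $b$ is then the best possible.

The proof uses one further lemma. For events near $\Lambda$, starting at an index $i_0$, define
$$\rho_i=\exp\Big(-\int_0^{\tau_i}\lambda(\varphi_s(x_i))\,ds\Big),\qquad w_{i_0}=0,\qquad w_{i+1}=\rho_iw_i+\tfrac12\tau_i\ell(x_i).$$
Near $\Lambda$ we have $\rho_i\le e^{-\lambda_0\tau_i/2}$. Consequently, for bounded holds,
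$$\sum_{i_0\le i<j}\tau_i\,\rho_{i+1}\cdots\rho_{j-1}\le A.\tag{9}$$

**Lemma 6** (*Averaging*). *For each $\varepsilon>0$ there are $R,\bar T>0$ and a neighborhood $\mathcal N$ of $\Lambda$ with the following property. Suppose all events from $i_0$ on lie in $\mathcal N$ and have holds at most $\bar T$. Then $w_j\ge\min z-\varepsilon$ whenever $t_j\ge t_{i_0}+R$. If $\Lambda$ is minimal, $w_j\le\min z+\varepsilon$ for infinitely many $j$.*

*Proof.* We have $w_j=\frac12\sum_{i_0\le i<j}\tau_i\ell(x_i)\rho_{i+1}\cdots\rho_{j-1}$. Terms older than $R$ contribute $O(e^{-\lambda_0R/2})$, as does the corresponding tail of the integral defining $z$. Choose $R$ so that together these contribute less than $\varepsilon/4$.

If $\Lambda$ is minimal, compactness gives $R'$ such that every trajectory segment in $\Lambda$ of duration $R'$ meets $\{z<\min z+\varepsilon/4\}$. Otherwise put $R'=0$.

Take any event $x_l$, $l\ge i_0$, and a nearest point $p\in\Lambda$. By Lemma 2, the trajectory follows $\varphi_{t-t_l}(p)$ for time $R+R'+2$, as closely as desired if $\mathcal N$ and $\bar T$ are small. For $R\le t_j-t_l\le R+R'+2$, the recent terms of $w_j$ then approximate a Riemann sum for the truncated integral defining $z(\varphi_{t_j-t_l}(p))$. We may therefore arrange that
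$$|w_j-z(\varphi_{t_j-t_l}(p))|\le\varepsilon/2 .$$
Every event with $t_j\ge t_{i_0}+R$ lies in such a window, which gives the lower bound. In the minimal case, each window contains an event at which $z(\varphi_{t_j-t_l}(p))\le\min z+\varepsilon/2$, provided $\bar T$ is small. This gives the upper bound. ∎

*Proof of Theorem 2.* Write $h_i=h(x_i)$. By Assumption 1 and (1), short holds near $\Lambda$ satisfy
$$-A\tau_i^3\le h_{i+1}-\rho_ih_i-\tfrac12\tau_i^2\ell(x_i)\le\tau_iV(x_i)+A\tau_i^3.\tag{10}$$

1) Fix $\varepsilon>0$ and take $R,\mathcal N$ from Lemma 6. Shrink $\mathcal N$ so that $|L_DV|\le\varepsilon$ on it. Use the constant period $\tau$, and let $t_{i_0}$ be the first event after the time $\bar t$ of Lemma 2.

For small $\tau$, the trajectory is in $\operatorname{Int}\mathcal C$ up to time $\bar t+R+2$, because the nominal one is. In particular, $h_{i_0}>0$. Equations (9) and (10) give $h_j\ge\tau w_j-A\tau^2$. Applying the lower bound in (10) also to partial holds, we obtain
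$$h(x(t))\ge\tau(\min z-\varepsilon-A\tau)\qquad\text{for }t\ge\bar t+R+2.\tag{11}$$
This proves safety when $\min z>0$.

For the opposite case, (1) gives
$$V(x_{i+1})\le e^{-\nu\tau}V(x_i)+\tau^2(\varepsilon+A\tau),$$
so $\limsup_iV(x_i)\le A\tau(\varepsilon+\tau)$. The upper bound in (10) then yields
$$\limsup_j\,(h_j-\tau w_j)\le A\tau(\varepsilon+\tau),$$
with $A$ independent of $\varepsilon$. If $\Lambda$ is minimal and $\min z<0$, Lemma 6 gives $h_j<0$ infinitely often once $\varepsilon$ and $\tau$ are small.

2) Minimality gives $\ell^*=\max\ell$, so Theorem 1 applies.

3) Choose $0<\gamma<\min\{\lambda_0,\nu\}$ and put $H=h+V/(\nu-\gamma)$. On $\mathcal C$ near $\Lambda$, we have $H\ge0$ and $L_FH\le-\gamma H$. On $\Lambda$, we have $H=0$ and $L_DH=\ell<0$.

Take $\mathcal N,c$ from Lemma 4 and then $\mathcal N',\bar T$ from Lemma 2. Shrink $\mathcal N'$ so that $H\le c\bar T^2$ on it. Consider any safe schedule from $\mathcal N'$. While its events remain in $\mathcal N$, inequality (4) makes $H(x_i)$ decrease and forces $\tau_i\le\bar T$. Lemma 2 then puts the next event in $\mathcal N$. By induction all events lie there, and Lemma 4 gives exponential growth.

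From a general $x_0$ in the basin, every schedule with sufficiently short holds has an event in $\mathcal N'$. Decreasing $\gamma$ slightly absorbs the multiplicative constant.

Now let $k$ be tight. Inequality (4) implies $\tau_i\to0$, so $x(t)\to\Lambda$. Applying the preceding argument to a tail of the schedule, with $H=h$ and any $\gamma<\lambda_0$, shows that the exponent is at least $\lambda_0$.

To attain it, take $\tau_i=\min\{T,h_i/(1+t_i)\}$ with $T$ small. By (7), this is a safe schedule. Its holds tend to zero, so $x(t)\to\Lambda$. For every $\varepsilon>0$, the lower bound in (10) gives $h_{i+1}\ge e^{-(\lambda_0+\varepsilon)\tau_i}h_i$ for large $i$. Thus $N(t)\le A(1+t)^2e^{(\lambda_0+\varepsilon)t}$.

4) Here $z<0$. Periodic sampling and (11) show that $\liminf_{b\downarrow0}\tau_b/b\ge1/\max|z|$.

Conversely, consider a schedule with holds in $[\tau,\bar T]$ that maintains $h\ge-b$. For small $\bar T$, Lemma 2 and (10) with $V=0$ give $h_{i+1}\le\rho_ih_i-c\tau_i^2$ for large $i$, with $c>0$ independent of $b$ and $\tau$. Hence $h_i\le0$ eventually, and from then on $\tau_i\le\sqrt{b/c}$.

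Given $\varepsilon$, Lemma 2 shows that for small $b$ a tail of the schedule meets the hypotheses of Lemma 6. Since the lag is negative and $\tau_i^2\ge\tau\tau_i$, this tail satisfies
$$h_{i+1}\le\rho_ih_i+\tfrac12\tau\tau_i\big(\ell(x_i)+A\sqrt b\big).$$
By (9), $h_j\le\tau(w_j+A\sqrt b)$. Lemma 6 now gives $-b\le\tau(\min z+\varepsilon+A\sqrt b)$. Letting $b\to0$ and then $\varepsilon\to0$ proves the claim. ∎

**Example** (*Following a Wall*). Let $\dot x=u$ in a planar region bounded by a smooth simple closed curve. Near the wall, let $h$ be the signed distance. Let $k$ be the unit tangent to the level curves of $h$, minus $\lambda_0h\nabla h$. A safety filter produces this input when the desired input runs along the wall and pushes into it.

The controller is tight and the wall is an attracting cycle. Differentiating $\nabla h\cdot F=0$ along it gives $\ell=F^\top\nabla^2h\,F=-\kappa$, where the curvature $\kappa$ is positive on convex arcs. The total curvature is $2\pi$, so $\oint z\,dt=-\pi/\lambda_0<0$. For interior initial states near the wall, Theorem 2 gives three conclusions.

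- No sufficiently small sampling period is safe, whatever the shape of the region.
- If $\kappa<0$ at even one point, the trigger (5) is exactly safe with a MIET.
- If $\kappa>0$ everywhere, exact safety takes exponentially many events, with least exponent $\lambda_0$. For the unit disk, $\tau_b\sim2\lambda_0b$.

### C. Transitive Attractors

A chaotic attractor may have positive lag somewhere and still contain trajectories that never encounter it. In that case Theorem 1 does not give a MIET. The sampling instants can nevertheless steer the state away from those trajectories.

Let $B$ be the basin of $\Lambda$, and let $B^*$ consist of its points whose $\omega$-limit set is all of $\Lambda$. We call the attractor *transitive* if $B^*$ is dense in $B$. Minimal attractors have $B^*=B$. For smooth Axiom A attractors, $B^*$ has full measure in $B$ [17].

**Theorem 3** (*Steering by Sampling*). *Let $\Lambda\subset\partial\mathcal C$ be a transitive attractor near which $k$ is smooth. Suppose that at some $p\in\Lambda$ we have $\ell(p)>0$, and that $F$, $D$, and their iterated Lie brackets span $\mathbb R^n$ at $p$. Then every $x_0\in B^*\cap\operatorname{Int}\mathcal C$ is implementable.*

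*Proof.* Fix $\bar T$. Choose an open ball $O\subset B$ about $p$ on which the brackets span and $\ell$ is bounded below by a positive constant. Put $U=O\cap\operatorname{Int}\mathcal C$.

We claim that from any $y\in U$, finite sequences of holds shorter than $\bar T$, with arcs in $U$, reach a nonempty open set. Consider the maps
$$(s_1,\dots,s_j)\mapsto S_{s_j}\circ\cdots\circ S_{s_1}(y)$$
on their open sets of admissible holds. Let $r$ be the largest rank attained by any of them. The image of a map attaining this rank contains an $r$-dimensional submanifold $Y$, parametrized by $r$ of the holds.

After shrinking $Y$, the map $(x,s)\mapsto S_s(x)$ on $Y\times(0,s_0)$ has rank at most $r$ by maximality. For small $s$, its restriction to $Y$ has rank $r$. Hence the vector field
$$(\partial_xS_s)^{-1}\partial_sS_s=F+sD+O(s^2)$$
is tangent to $Y$ for all small $s>0$. It follows that $F$, $D$, and all their brackets are tangent to $Y$. Thus $r=n$, proving the claim.

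Let $O'$ be a smaller closed ball about $p$, and put $Q=O'\cap\mathcal C$. By (6), a sufficiently short fixed hold $T<\bar T$ is safe from every $x\in Q$ and ends in $U$. By the claim and transitivity, further holds inside $U$ lead to a point of $B^*$. Its nominal trajectory stays in $\operatorname{Int}\mathcal C$ and enters $\operatorname{Int}O'$. By Lemma 2, finitely many short holds do the same.

We have obtained a finite safe sequence of holds from $x$ to $\operatorname{Int}Q$. The same sequence works from all points of $Q$ near $x$: its first hold is safe by (6), and the rest by continuity. Finitely many such sequences serve all of the compact set $Q$, so their holds have a positive minimum. From $x_0\in B^*\cap\operatorname{Int}\mathcal C$, finitely many short holds reach $Q$ safely. Concatenating the sequences gives the required schedule. ∎

Theorems 2 and 3 and Lemma 5 combine into one test.

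**Corollary 1** (*Necessary and Sufficient Condition*). *Let $\Lambda\subset\partial\mathcal C$ be an attractor near which $k$ is smooth, with $\max_\Lambda\ell\ne0$. Assume one of the following:*

- *$\Lambda$ is a hyperbolic periodic orbit;*
- *$\Lambda$ is minimal and $k$ is tight near it;*
- *$\Lambda$ is transitive, $k$ is tight near it, and the rank condition of Theorem 3 holds on a dense subset of $\Lambda$.*

*Then $x_0\in B^*\cap\operatorname{Int}\mathcal C$ is implementable if and only if $\max_\Lambda\ell>0$.*

### D. Equilibria on the Boundary

An equilibrium on $\partial\mathcal C$ is incompatible with the strong property for every controller that preserves it. The lag also vanishes there. The criterion becomes informative again when clearance is measured relative to the distance from the equilibrium.

Let $0\in\partial\mathcal C$ be an equilibrium near which $k$ is smooth, with Hurwitz Jacobian $J=\partial_xF(0)$. Assume that the eigenvalues of largest real part, $-\mu$, consist of one simple real eigenvalue or one simple complex pair. Let $E$ be the corresponding line or plane. Every trajectory in the basin approaches $0$ tangentially to $E$, except those in the strong stable manifold, which has measure zero [18]. Define the row vector
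$$\xi=\frac{\partial h}{\partial x}\,\frac{\partial f}{\partial u}\,\frac{\partial k}{\partial x}\quad\text{at }x=0 .$$

**Theorem 4** (*Safe Stabilization to the Boundary*). *In this setting, let the nominal trajectory from $x_0\in\operatorname{Int}\mathcal C$ approach $0$ tangentially to $E$.*

1. *If $dh(0)$ does not vanish on $E$, every sufficiently small period is safe.*
2. *Suppose $E$ is a line on which $dh(0)$ vanishes, and let $v=\lim_{t\to\infty}\varphi_t(x_0)/\|\varphi_t(x_0)\|$. If $\xi v>0$, every sufficiently small period is safe. If $\xi v<0$, every safe schedule with sufficiently short holds has exponentially many events.*
3. *Suppose $E$ is a plane on which $\xi$ does not vanish identically. Then no sufficiently small period is safe, but $x_0$ is implementable.*

*The safe schedules in these statements that have a MIET can be taken to make $x(t)\to0$ exponentially.*

*Proof.* Choose linear coordinates in which $J|_E$ is $-\mu I$ plus a skew-symmetric matrix. As in (8), write $L_Fh=ah+q$ with $0\le q\le A\|x\|^2$. Comparing linear terms gives
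$$dh(0)J=a(0)\,dh(0).$$
If $dh(0)$ does not vanish on $E$, this forces $E$ to be a line. Otherwise $a(0)<-\mu$, because left and right eigenvectors of a simple eigenvalue cannot be orthogonal.

Use polar coordinates $x=r\theta$ on $M=[0,\infty)\times\mathbb S^{n-1}$. The maps $\varphi_t$ and $S_t$ fix the origin. Each therefore has the form $r\theta\mapsto rG_t(r,\theta)$, with $G$ smooth near $r=0$ and $G_0=\theta$. For small $t$, each lifts to
$$(r,\theta)\mapsto\big(r\|G_t\|,\ G_t/\|G_t\|\big),$$
which is smooth up to $r=0$ and preserves both $\{r=0\}$ and $\{r>0\}$.

The function $\tilde h=h/r$ is smooth on $M$ and has the sign of $h$ for $r>0$. It satisfies (2), since $|L_Fr|\le Ar$ on compact sets. Lemma 1 holds on $M$ by a change of coordinates away from $r=0$ and by Taylor's theorem near it. The proofs of Lemmas 2, 4, and 6, Theorem 1(1), and Theorem 2(1)–(3) depend on the state space only through these estimates. They therefore apply on $M$ with clearance $\tilde h$.

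If $E$ is a line, let $\tilde\Lambda=\{(0,v)\}$, with $v$ the limiting direction. If $E$ is a plane, let $\tilde\Lambda=\{0\}\times(E\cap\mathbb S^{n-1})$. This is an equilibrium or a periodic orbit of the lifted flow. Its transverse exponents are $-\mu$ and $\operatorname{Re}\mu_j+\mu<0$, where $\mu_j$ ranges over the remaining eigenvalues of $J$. Thus $\tilde\Lambda$ is a minimal attractor, and $x_0$ lies in its basin.

In case 1, $\tilde h(0,v)$ is nonzero and is a limit of positive values. The attractor lies in the interior of the lifted safe set, and Lemma 2 gives safety.

In the other cases, $\tilde h=0$ on $\tilde\Lambda$ and
$$L_F\tilde h=\Big(a-\frac{L_Fr}{r}\Big)\tilde h+\frac qr .$$
On $\tilde\Lambda$ we have $L_Fr/r=-\mu$ and $L_Dr=0$. Assumption 1 therefore holds with $\lambda_0=-a(0)-\mu>0$, $V=Ar$, and $\nu=\mu/2$. The lag of $\tilde h$ on $\tilde\Lambda$ is
$$\tilde\ell(\theta)=-\xi J\theta .$$

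In case 2, this equals $\mu\,\xi v$, and $z=\tilde\ell/(2\lambda_0)$. Theorem 2(1) and (3) apply.

In case 3, $\tilde\ell$ is a nonzero odd function on the circle, so its maximum is positive. The flow on the circle is a rotation, so $z$ is odd too. It is nonzero because $L_Fz+\lambda_0z=\tilde\ell/2$. Hence $\min z<0$, and Theorem 2(1) and (2) apply.

Finally, near $\tilde\Lambda$ a short hold of length $\tau$ multiplies $r$ by at most $e^{-\mu\tau/2}$. Together with Lemma 2, this gives exponential convergence. ∎

System (3) is in case 2. Replacing $\dot p=-p$ by $\ddot p+\dot p+p=0$ puts it in case 3. This is a linear plant with a linear stabilizing controller and a half-space constraint. From every interior state with $(p,\dot p)\ne0$, it has an exactly safe event-triggered implementation with a MIET, although all sufficiently small periods are unsafe.

Suppose almost every nominal trajectory in $\mathcal C$ converges to a hyperbolic attracting cycle or to an equilibrium of the above type, with $k$ smooth near those on the boundary. Attractors in the interior are handled by Lemma 2. Corollary 1 and Theorem 4 then decide implementability for almost every initial state, apart from those whose limiting lag test gives zero.

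## VI. Conclusions

We have characterized, in the settings above, when sampling instants alone can preserve exact safety with a MIET. On a boundary cycle, one point of positive lag replaces the strong ISSf barrier property. Negative lag throughout makes enlargement or redesign necessary. The gap between the pointwise test and its averaged version is a regime in which event triggering achieves what fast periodic sampling cannot.

The case of zero lag is not settled here, and both outcomes occur in it. The example of [1] has zero lag on its boundary and is safe under periodic sampling. By contrast, take $\dot\theta=1$ and $\dot y=-y+u_1\cos\theta+u_2\sin\theta-1$, with $h=y$ and $k=(\cos\theta,\sin\theta)$. Its lag is zero, but during a hold $\dot y=-y-(1-\cos(t-t_i))$, so every schedule with a MIET is eventually unsafe. Higher-order tests for this case, and the effect of persistent disturbances, remain open.
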